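# Chattering in prescribed performance synchronization of unknown nonlinear networks: an exact criterion for nested funnels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the standard memoryless prescribed performance protocol keeps its control signal smooth as the required accuracy is tightened. The agents are unknown smooth pure-feedback systems of order $m$ with known control directions. They follow a smooth bounded leader over a fixed rooted digraph, using exact measurements. The $m$ loops of the protocol have funnels proportional to $\rho(t)^{\gamma_1},\dots,\rho(t)^{\gamma_m}$, where $1=\gamma_1\le\dots\le\gamma_m$. The input rate is bounded independently of the accuracy, for every such plant, if and only if two conditions hold: no three exponents coincide, and $\gamma_1=\gamma_2$ occurs only if the graph satisfies Kolmogorov's cycle condition. Under these conditions the input and each of its derivatives differ from those of the ideal inverse-model input by $O(\rho(t))$, even if the funnel closes. Otherwise, for any controller gains, there are integrator chains with constant disturbances that chatter at every sufficiently high accuracy, from almost every admissible initial state.

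**Index Terms.** Prescribed performance, funnel control, multi-agent systems, chattering, directed graphs, total variation.

## I. Introduction

Cooperative control asks a group of agents to reproduce the motion of a leader that only a few of them can observe. The agents' models are often unknown, while the tolerance on their errors is fixed in advance. The resulting control signal must also be one that an actuator can follow, which rules out fast oscillations of large amplitude.

Synchronization of unknown nonlinear agents over digraphs was treated by neuro-adaptive methods in [2], [3]. Funnel control [4] and prescribed performance control [5] let the designer fix the error envelope beforehand. A memoryless and approximation-free design for pure-feedback systems was given in [6]. It closes one barrier loop around each state. Network protocols of this type appear in [7], [8], and funnel coupling of first-order agents in [9].

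For single plants, a closing funnel can give asymptotic tracking with a bounded input [10], [11]. In [11], higher relative degree is handled by feeding back derivatives of the tracking error. Recently, [12] obtained asymptotic tracking with prescribed performance on digraphs, for agents of relative degree one and a known exosystem.

Much less is known about the smoothness of the input. The feedback gain grows as the funnel narrows, and chattering has been seen in experiments with aggressive funnels [13]. Hashim, El-Ferik and Lewis [1] made a non-oscillatory input a design objective for networks. They attributed chattering to the interaction between agents, proposed a smoothed error transformation, and assessed its smoothness by simulation. Their work raises a question that, to our knowledge, has not been answered: for which graphs and which funnels can the accuracy be increased without making the input chatter?

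This work answers the question for the protocol of [6], [8], when the successive funnels are nondecreasing powers of one performance function.

1. If no three exponents coincide, and the first two differ unless the graph is reversible, then the protocol inverts the unknown plant. The input approaches the ideal input, with all derivatives, at the prescribed rate. Its excess total variation is at most a constant times the area of the funnel (Theorem 1).
2. In every other case, constant disturbances acting on chains of integrators cause chattering, and no choice of gains prevents this. Making the inner funnels successively wider also fails on every graph when $m\ge3$ (Theorem 2).

Interaction can therefore cause chattering, as suggested in [1]. For this protocol it first does so at order two. With equal exponents at that order, it does so exactly on the graphs that contain an unbalanced cycle.

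Several ideas used below are classical. Separation of time scales and its use for dynamic inversion are treated in [14], [15]. The comparison of every second loop resembles the coefficient tests of [16]. Complex Laplacian eigenvalues are known to destabilize linear second-order consensus [17]. The difficulty here is that the loop gains depend on the solution, so they are not known beforehand to be bounded or slowly varying.

Section II reviews the graph theory and Section III states the problem. Section IV proves the criterion. Section V gives two examples, and Section VI concludes.

**Notations.**

| Symbol | Meaning |
|---|---|
| $\lvert\cdot\rvert$ | absolute value, taken entrywise |
| $\lVert\cdot\rVert$ | Euclidean norm and its induced matrix norm |
| $\mathbf 1$ | vector of ones |
| $y^{(l)}$ | $l$th time derivative of $y$ |
| $\mathrm{Var}_T(y)$ | $\int_0^T\lvert\dot y\rvert\,dt$, taken entrywise |
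| $D^+$ | upper right Dini derivative |

## II. Basic Graph Theory

There are $N$ followers. The weight $a_{ik}\ge0$ is positive when follower $i$ observes follower $k$, and $a_{ii}=0$. The pinning gain $b_i\ge0$ is positive when follower $i$ observes the leader. Let $L$ be the Laplacian of $[a_{ik}]$ and put $H=L+\mathrm{diag}\{b_i\}$.

**Assumption 1.** The graph is fixed, and every follower is reachable from the leader.

Then $H$ is a nonsingular M-matrix. We use the following facts about such matrices [18]. Their diagonal entries are positive, their other entries are nonpositive, and their inverses are nonnegative. Their eigenvalues have positive real parts, and at least one is real. Their principal submatrices and Schur complements are again nonsingular M-matrices.

**Definition 1.** The graph, and the matrix $H$, are *reversible* if
$$a_{i_1i_2}a_{i_2i_3}\cdots a_{i_ni_1}=a_{i_2i_1}a_{i_3i_2}\cdots a_{i_1i_n}$$
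for all distinct followers $i_1,\dots,i_n$. A cycle that violates this identity is *unbalanced*.

Undirected and acyclic follower graphs are reversible, and so is $H=I$. Ordering the strongly connected components makes $H$ block triangular. If $H$ is reversible, Kolmogorov's criterion [19] gives, for each diagonal block $\bar H$, a positive diagonal $\Pi$ such that $\Pi\bar H$ is symmetric. Being a symmetric nonsingular M-matrix, $\Pi\bar H$ is positive definite.

## III. Problem Formulation

Agent $i$ has scalar states $x_{i,1},\dots,x_{i,m}$ and input $u_i=x_{i,m+1}$. The vector $x_j=(x_{1,j},\dots,x_{N,j})^\top$ collects level $j$ of all agents. The dynamics are
$$\dot x_{i,j}=f_{i,j}(t,x_1,\dots,x_j,x_{i,j+1}),\qquad j=1,\dots,m, \tag{1}$$
or $\dot x_j=f_j(t,x_1,\dots,x_{j+1})$ in global form. Disturbances and physical couplings may enter at every level. The leader's output is the scalar $x_0(t)$.

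**Assumption 2.**

1. The signal $x_0$ is smooth, and it and each of its derivatives are bounded.
2. Each $f_{i,j}$ is smooth. It and each of its partial derivatives are bounded on compact sets of the state arguments, uniformly in $t\ge0$.
3. For $(x_1,\dots,x_j)$ in any compact set, $\partial f_{i,j}/\partial x_{i,j+1}$ has a positive lower bound, uniformly in $t\ge 0$ and $x_{i,j+1}\in\mathbb R$.

The controller knows none of these functions or bounds.

By Assumption 2, equation (1) can be solved for $x_{j+1}$ at each level. Hence
$$u^{(l)}=\Phi_l\big(t,x_1,\dot x_1,\dots,x_1^{(m+l)}\big), \tag{2}$$
where $\Phi_l$ is bounded and Lipschitz on compact sets, uniformly in $t$. Substituting $x_1=x_0\mathbf 1$ defines the *ideal input* $u^*$. It is the only input consistent with exact synchronization, and it is bounded together with each of its derivatives.

Agent $i$ measures its own states and the local error
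$$e_i=\sum_k a_{ik}(x_{i,1}-x_{k,1})+b_i(x_{i,1}-x_0),\qquad e=H(x_1-x_0\mathbf 1).$$
The performance function and the funnels are
$$\rho(t)=(1-\rho_\infty)\exp(-\ell t)+\rho_\infty,\qquad \rho_j=\rho^{\gamma_j},$$
where $\ell>0$, $\rho_\infty\in[0,1]$, $\gamma_1=1$ and $\gamma_j\ge0$.

Each loop has a bounded open interval $I_{i,j}\ni0$ and a *barrier* $\beta_{i,j}:I_{i,j}\to\mathbb R$. A barrier is any smooth bijection with positive derivative and $\beta_{i,j}(0)=0$. The usual choice on $(-\underline\delta,\bar\delta)$ is
$$\beta(\xi)=\frac{c}{2}\ln\frac{1+\xi/\underline\delta}{1-\xi/\bar\delta},\qquad c>0 .$$
Gains, initial widths and overshoot limits are thus part of the barriers. We write $I_j=\prod_iI_{i,j}$ and let $\beta_j$ act componentwise.

Put $H_1=H$, $H_j=I$ for $j\ge2$, and $\alpha_0=x_0\mathbf 1$. The protocol is
$$z_j=H_j(x_j-\alpha_{j-1}),\qquad \xi_j=z_j/\rho_j,\qquad \alpha_j=-\beta_j(\xi_j),\qquad u=\alpha_m . \tag{3}$$
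Since $z_1=e$, it is distributed. With the convention $z_{m+1}=0$, we have $x_{j+1}=\alpha_j+z_{j+1}$ for $1\le j\le m$.

An initial state is *admissible* if $\xi_j(0)\in I_j$ for all $j$. The admissible states form a nonempty open set that does not depend on $\rho_\infty$. As long as the solution exists, it meets the specification $e_i(t)\in\rho(t)I_{i,1}$.

**Definition 2.** Fix the graph, the barriers, the exponents and $\ell$. The protocol is *chatter-free* if, for every plant and leader satisfying Assumption 2 and every admissible initial state,
$$\sup_{0<\rho_\infty\le1}\ \sup_{t\ge0}\ \|\dot u(t)\|<\infty .$$

## IV. Smoothness of the Control Signal

Assumption 1 holds throughout this section. The criterion consists of two conditions, both vacuous for $m=1$.

- **(C1)** $\gamma_j<\gamma_{j+2}$ for $1\le j\le m-2$.
- **(C2)** If $m\ge2$, then $\gamma_1<\gamma_2$ or the graph is reversible.

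### A. Preliminary lemmas

**Lemma 1.** For positive diagonal $M_1,M_2$, let $\chi(s)=\det(H+M_1s+M_2s^2)$. If $H$ is reversible, all zeros of $\chi$ have negative real parts. If it is not, some choice of $M_1,M_2$ gives a zero with positive real part.

**Proof.** Let $H$ be reversible. The determinant factors over the diagonal blocks, so consider one block and a null vector $v$. The equation $v^*\Pi(\bar H+M_1s+M_2s^2)v=0$ is a quadratic in $s$ with positive coefficients. Hence $\operatorname{Re}s<0$.

Now let $H$ be nonreversible. Take a shortest unbalanced cycle, of length $n\ge3$, and orient it so that its forward product exceeds its backward product.

This cycle has no chord. Suppose $a_{ik}>0$ for two nonconsecutive nodes. Let $F_1,B_1$ be the forward and backward products on the arc from $k$ to $i$, and let $F_2,B_2$ be those on the other arc. The two shorter cycles are balanced, so $a_{ik}F_1=a_{ki}B_1$ and $a_{ki}F_2=a_{ik}B_2$. The first identity gives $a_{ki}>0$. Multiplying the two then gives $F_1F_2=B_1B_2$, a contradiction.

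Restrict $H$ to the cycle. If $n\ge4$, eliminating a node by a Schur complement leaves a chordless cycle of length $n-1$ and divides both products by the same positive pivot. Repeating this, we reach a $3\times3$ nonsingular M-matrix $\tilde H$. With indices modulo 3, put $\mu_k=-\tilde h_{k,k+1}$ and $\eta_k=-\tilde h_{k,k-1}$. Then $\prod\mu_k>\prod\eta_k$.

Choose $\eta_k'>\eta_k$ with $\prod\eta_k'=\prod\mu_k$, and then positive $J_k$ with $\mu_kJ_k=\eta_k'J_{k-1}$. Set $r_k=(J_{k-1}J_k/J_{k+1})^{1/2}$, so that $r_kr_{k+1}=J_k$. For $\omega=\exp(2\pi\mathrm i/3)$ and $v_k=r_k\omega^k$,
$$-\frac{(\tilde Hv)_k}{v_k}=-\tilde h_{kk}+\frac{\mu_kJ_k\,\omega+\eta_kJ_{k-1}\,\bar\omega}{r_k^2}.$$
Each of these three numbers has negative real part and positive imaginary part. Take $s=\exp(\mathrm i\vartheta)$ with $\vartheta$ slightly below $\pi/2$. Then each number is a combination of $s$ and $s^2$ with positive coefficients. This gives positive diagonal matrices with $(\tilde H+\tilde M_1s+\tilde M_2s^2)v=0$ and $\operatorname{Re}s>0$.

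Extend $\tilde M_1,\tilde M_2$ by entries $\delta$ at the eliminated nodes and $1/\delta$ at the nodes off the cycle. As $\delta\to0$, the polynomial $\delta^{N-n}\chi(s)$ converges to a positive multiple of
$$(s+s^2)^{N-n}\det(\tilde H+\tilde M_1s+\tilde M_2s^2).$$
By Hurwitz's theorem, a zero with positive real part persists for small $\delta$. ∎

The next lemma uses an induction over subsets of constraints, a device familiar from oblique reflection in an orthant [20].

**Lemma 2.** Let Assumption 2 hold and fix an admissible initial state. Suppose that $x_1,\dots,x_j$ and $\dot\alpha_{j-1}$ are bounded by $C_0$ on an interval of existence $[0,T)$. Then $\xi_j$ stays in a compact subset of $I_j$, which depends on $T$ and $\rho_\infty$ only through $C_0$. Moreover, for any exponents, the solution exists for all $t\ge0$.

**Proof.** From (3),
$$\rho_j\dot\xi_j=-H_jv,\qquad v=-f_j\big(t,x_1,\dots,x_j,z_{j+1}-\beta_j(\xi_j)\big)+\dot\alpha_{j-1}+\dot\rho_jH_j^{-1}\xi_j .$$
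Let $\delta_i$ be the distance from $\xi_{i,j}$ to the upper end of $I_{i,j}$. Since $z_{j+1}$ is bounded, Assumption 2 shows that $v_i\to+\infty$ uniformly as $\delta_i\to0$. It also shows that $v_i$ is bounded above while $\delta_i$ is bounded away from zero.

Let $\pi=H_j^{-\top}\mathbf 1$, which has positive entries. For a nonempty set $S$ of agents, put $\Delta_S=\sum_{i\in S}\pi_i\delta_i$. Then
$$\rho_j\dot\Delta_S=\sum_kc_kv_k,\qquad c_k=\sum_{i\in S}\pi_i(H_j)_{ik}.$$
Here $c_k\ge1$ for $k\in S$, and $c_k\le0$ otherwise.

We bound $\Delta_S$ away from zero by downward induction on the size of $S$. Suppose $\Delta_{S'}\ge2\delta>0$ for all larger sets $S'$. If $\Delta_S\le\delta$, then $\pi_k\delta_k\ge\delta$ for each $k\notin S$, so the terms with $k\notin S$ are bounded below. The other terms tend to $+\infty$ as $\Delta_S\to0$. Thus $\dot\Delta_S>0$ whenever $\Delta_S$ is below a fixed threshold, which completes the induction. Singletons give a margin at the upper ends. The lower ends are symmetric.

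Suppose the maximal interval of existence is finite. Then $\rho$ is bounded away from zero on it. Since $x_1=x_0\mathbf 1+\rho H^{-1}\xi_1$ and $\dot\alpha_0$ are bounded, the first part applies with $j=1$. It bounds $x_2$ and $\dot\alpha_1$, so it applies with $j=2$, and so on. Every $\xi_j$ then stays in a compact subset of $I_j$, which contradicts maximality. ∎

### B. Sufficiency

**Theorem 1.** Let Assumptions 1 and 2 hold. Let $1=\gamma_1\le\dots\le\gamma_m$ satisfy (C1) and (C2). For each admissible initial state and each $l\ge0$ there is a constant $C_l$, independent of $\rho_\infty\in[0,1]$, such that
$$\|u^{(l)}(t)-u^{*(l)}(t)\|\le C_l\,\rho(t)\qquad\text{for all }t\ge0 . \tag{4}$$
In particular, the protocol is chatter-free, and for all $T$,
$$\mathrm{Var}_T(u_i)\le\mathrm{Var}_T(u_i^*)+C_1\int_0^T\rho(t)\,dt .$$

**Proof.** All constants and $O(\cdot)$ terms are uniform in $t$ and $\rho_\infty$. Note that $\rho_j^{(l)}=O(\rho_j)$. Let $\nu>0$ be the least of $1$ and the nonzero differences $\gamma_{j+1}-\gamma_j$. Then $\rho_j\le\rho^\nu$, and each ratio $\rho_{j+1}/\rho_j$ is either $1$ or at most $\rho^\nu$.

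We prove the following statement for every $n\ge1$.

> $(\mathrm B_n)$ For $j\le\min\{n,m\}$, the vector $\xi_j$ stays in a fixed compact subset of $I_j$, and $\xi_j^{(l)}=O(1)$ whenever $j+l\le n$.

Lemma 2 gives $(\mathrm B_1)$. Assume $(\mathrm B_n)$ and put $\bar n=\min\{n,m\}$.

*Step 1: quantities that are already bounded.* By $(\mathrm B_n)$, the vectors $x_1,\dots,x_{\bar n+1}$ are bounded, and so is $u^{(l)}$ for $l\le n-m$. Together with repeated differentiation of (1), this gives
$$\alpha_j^{(l)}=O(1)\ \ (j+l\le n),\qquad x_j^{(l)}=O(1)\ \ (j+l\le n+1). \tag{5}$$
For $1\le j\le\bar n$, define
$$r_j=f_j(t,x_1,\dots,x_j,\alpha_j)-\dot\alpha_{j-1},\qquad w_j=r_j^{(n-j)}/\rho_j,\qquad p_j=\xi_j^{(n+1-j)} .$$
Our task is to bound the $p_j$. Terms containing $p_0$, $w_0$ or $p_{\bar n+1}$ are understood to be absent.

Let $R_j$ be the Jacobian of $\beta_j$ at $\xi_j$. Let $G_j=\partial f_j/\partial x_{j+1}$, evaluated at $(t,x_1,\dots,x_j,\alpha_j)$. Both are diagonal, with entries between positive constants. The product and chain rules give
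$$z_j^{(n+1-j)}=\rho_j\big(p_j+O(1)\big),\qquad \alpha_j^{(n+1-j)}=-R_jp_j+O(1). \tag{6}$$
By (3) and (5), both $z_j^{(n+1-j)}$ and $r_j^{(n-j)}$ are bounded. This yields the crude estimate
$$p_j=O(1/\rho_j),\qquad w_j=O(1/\rho_j). \tag{7}$$

*Step 2: linear equations for the highest derivatives.* Differentiate $r_j$ exactly $n+1-j$ times. By (5), only the highest derivatives of $\alpha_j$ and $\alpha_{j-1}$ can be unbounded, and they enter linearly. By (6),
$$\rho_j\dot w_j=-G_jR_jp_j+R_{j-1}p_{j-1}-\dot\rho_jw_j+O(1). \tag{8}$$

Next, $\dot z_j=H_j(r_j+\Gamma_jz_{j+1})$, where $\Gamma_j$ is the average of $\partial f_j/\partial x_{j+1}$ over the segment from $\alpha_j$ to $x_{j+1}$. We have $\Gamma_j=G_j+O(\|z_{j+1}\|)$. By (5), the derivatives of $\Gamma_j$ up to order $n-j$ are bounded. For $j<\bar n$, (6) and (7) therefore give
$$(\Gamma_jz_{j+1})^{(n-j)}=\rho_{j+1}\big(G_jp_{j+1}+O(1)\big).$$
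For $j=\bar n$, the left side is zero if $\bar n=m$, and is $O(\rho_{n+1})$ if $\bar n=n<m$. Differentiating the equation for $\dot z_j$ exactly $n-j$ times and using $\rho_{j+1}\le\rho_j$, we obtain
$$p_j=H_j\Big(w_j+\frac{\rho_{j+1}}{\rho_j}G_jp_{j+1}\Big)+O(1). \tag{9}$$
Hence $p_j=O(1+\|w\|)$, where $w=(w_1,\dots,w_{\bar n})$. It suffices to bound $w$.

*Step 3: grouping the loops.* Split $\{1,\dots,\bar n\}$ into maximal groups of equal exponents. By (C1), each group is a singleton or a pair. Let $\mathcal E$ denote any term that is $O(1+\rho^\nu\|w\|)$. If $j$ is the last index of a group, (9) reads $p_j=H_jw_j+\mathcal E$.

For a singleton $\{j\}$, equation (8) becomes
$$\rho_j\dot w_j=-G_jR_jH_jw_j+O(\|w_{j-1}\|)+\mathcal E. \tag{10}$$
For a pair $\{j,j+1\}$, put $\hat w=(w_j,w_{j+1})$ and $D=G_{j+1}R_{j+1}$. Now $p_j=H_j(w_j+G_jw_{j+1})+\mathcal E$, so
$$\rho_j\dot{\hat w}=\mathcal A\hat w+O(\|w_{j-1}\|)+\mathcal E,\qquad
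\mathcal A=\begin{bmatrix}-G_jR_jH_j&-G_jR_jH_jG_j\\ R_jH_j&R_jH_jG_j-D\end{bmatrix}. \tag{11}$$
With frozen coefficients and $y=w_j+G_jw_{j+1}$, the system $\hat w'=\mathcal A\hat w$ reads
$$y'=-G_jDw_{j+1},\qquad w_{j+1}'=R_jH_jy-Dw_{j+1}.$$
Its eigenvalues are the zeros of $\det\big(H_j+(G_jR_j)^{-1}s+(G_jR_jD)^{-1}s^2\big)$. The matrix $H_j$ is reversible: it is $I$ for $j\ge2$, and (C2) applies for $j=1$. By Lemma 1, $\mathcal A(t)$ stays in a compact set of Hurwitz matrices.

*Step 4: the coefficients of a pair vary slowly.* We claim that $\rho_j\dot{\mathcal A}\to0$ uniformly as $\rho(t)\to0$. By (5), $\dot{\mathcal A}=O(1+\|\dot\xi_{j+1}\|)$, which settles the case $j+1<n$. It remains to treat the pair $\{n-1,n\}$ and show that $\rho_n\dot\xi_n\to0$.

Differentiating (1) gives $\ddot x_{n-1}=\hat G\dot x_n+h$, where $\hat G$ is positive diagonal. Both $\hat G$ and $h$ are functions of $(t,x_1,\dots,x_n)$, so they are bounded and have bounded time derivatives. Define
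$$b=\hat G^{-1}(\ddot\alpha_{n-2}-h),\qquad v=b-\dot\alpha_{n-1},\qquad K=R_{n-1}H_{n-1}\hat G,$$
$$\psi(t,\xi)=b(t)-f_n\big(t,x_1(t),\dots,x_n(t),-\beta_n(\xi)\big).$$
Here $\xi$ ranges over a fixed compact box in $I_n$ that contains the values of $\xi_n$.

The vectors $b$ and $v$ are bounded. If $n=2$, then $\dot b=O(1)$. If $n\ge3$, then $\dot b=O(1/\rho_{n-2})$ by (6) and (7). In both cases $\rho_n\dot b=O(\rho^\nu)$, where the second case uses (C1). It follows that $\rho_n\partial_t\psi$ and $\rho_n\dot K$ are $O(\rho^\nu)$.

Now use the three relations
$$\dot x_n=b-\psi(t,\xi_n)+O(\rho_n),\qquad \ddot z_{n-1}=H_{n-1}\hat G(\dot x_n-b),$$
$$\rho_n\ddot\alpha_{n-1}=-R_{n-1}\ddot z_{n-1}+O(\rho_n).$$
The last follows from (6) and $\rho_{n-1}=\rho_n$. Together they give
$$\rho_n\dot\xi_n=v-\psi(t,\xi_n)+O(\rho^\nu),\qquad \rho_n\dot v=-K\psi(t,\xi_n)+O(\rho^\nu). \tag{12}$$

Suppose the claim fails. Then there are a sequence of values of $\rho_\infty$ and times $t_q$ such that $\rho(t_q)\to0$, while $\|\rho_n\dot\xi_n\|$ at $t_q$ stays away from zero. Since $\rho(t)\ge\exp(-\ell t)$, we have $t_q\to\infty$.

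Rescale time by $t=t_q+\rho_n(t_q)\tau$. On bounded intervals of $\tau$, the ratio $\rho_n(t)/\rho_n(t_q)$ tends to one. By (12) and the Arzelà–Ascoli theorem, a subsequence converges to a bounded solution on $\tau\le0$ of
$$\xi'=v-\psi(\xi),\qquad v'=-K\psi(\xi), \tag{13}$$
with $\xi'(0)\ne0$. In (13), $K=D_1H_{n-1}D_2$ for constant positive diagonal $D_1,D_2$. Each $\psi_i$ is a Lipschitz function of $\xi_i$ alone, with slope bounded below by a positive constant.

Consider a strongly connected component of $H_{n-1}$ that observes no other component. Its equations in (13) are closed. By reversibility, its block of $K$ has the form $Q\Theta$, where $Q$ is symmetric positive definite and $\Theta=\mathrm{diag}\{\theta_i\}$ is positive. On this component, let
$$V=\sum_i\theta_i\int^{\xi_i}\psi_i(\zeta)\,d\zeta+\tfrac12v^\top Q^{-1}v .$$
Then $V'=-\psi^\top\Theta\psi$. As $V$ is bounded, Barbalat's lemma gives $\psi\to0$ as $\tau\to-\infty$. Thus $\xi$ tends to the unique zero of $\psi$. A second application of the lemma gives $\xi'\to0$, and hence $v\to0$.

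So $V$ tends to its minimum as $\tau\to-\infty$. Since $V$ is nonincreasing, it is constant, and $\psi=v=0$ on this component. The component then drops out of the remaining equations, and the argument applies to the next one. We conclude that $\xi'\equiv0$. This contradiction proves the claim.

*Step 5: closing the induction.* Number the groups $g=1,2,\dots$ in increasing order, and let $\varrho_g$ be their widths.

For a singleton $\{j\}$, put $\zeta=H_j^{-1}\mathbf 1$ and $W_g=\max_i|w_{i,j}|/\zeta_i$. At a maximizing index, $\operatorname{sign}(w_{i,j})(H_jw_j)_i\ge W_g$. Thus the first term of (10) decreases $W_g$, however fast $G_jR_j$ varies.

For a pair, let $X$ solve $\mathcal A^\top X+X\mathcal A=-I$, and put $W_g=(\hat w^\top X\hat w)^{1/2}$. By Step 4, $\|\rho_j\dot X\|\le1/2$ when $\rho$ is small.

Each $W_g$ is uniformly equivalent to the Euclidean norm of its group. Put $W_0=0$. By (10) and (11), there are $c,C>0$ and $\rho_*\in(0,1)$ such that
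$$\varrho_gD^+W_g\le-cW_g+C\Big(1+W_{g-1}+\rho^\nu\sum_{g'}W_{g'}\Big)\qquad\text{when }\rho\le\rho_* .$$
Let $\Lambda=\max\{1,4C/c\}$ and $W=\max_g\Lambda^{-g}W_g$. Reduce $\rho_*$ so that $Cm\Lambda^m\rho_*^\nu\le c/4$. Every group that attains the maximum then satisfies
$$\varrho_gD^+W_g\le-\tfrac c2W_g+C .$$
Hence $W$ decreases whenever $\rho\le\rho_*$ and $W>2C/c$. While $\rho\ge\rho_*$, it is bounded by (7). Since $\rho$ is nonincreasing, $w=O(1)$, and so all $p_j$ are bounded.

If $n<m$, then $\dot\alpha_n=-R_np_n$ is bounded, and Lemma 2 confines $\xi_{n+1}$ to a fixed compact set. This proves $(\mathrm B_{n+1})$.

*Step 6: conclusion.* Every derivative of $\xi_1$ is bounded. Therefore $x_1-x_0\mathbf 1=\rho H^{-1}\xi_1$ and each of its derivatives are $O(\rho)$. Substitution in (2) gives (4). ∎

**Remark 1.** The value $\rho_\infty=0$ is allowed. The agents then synchronize exponentially at the chosen rate $\ell$, and $u-u^*$ has finite total variation on $[0,\infty)$. The protocol uses no adaptation, no internal model and no derivative of the leader's output. The constants $C_l$ may depend on the plant, the leader, the graph, the tuning and the initial state.

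**Remark 2.** The maximum norm in Step 5 replaces the quadratic form of [1, Proposition 1], which is not positive definite for every diagonal gain. For example, if $H=\begin{bmatrix}2&-1\\-1&1\end{bmatrix}$ and $PR=\mathrm{diag}\{1,6\}$, then $PRH+H^\top RP$ has determinant $-1$.

### C. Necessity

We consider two situations.

- **(a)** The exponents are nondecreasing, and (C1) or (C2) fails.
- **(b)** The exponents are nonincreasing and not all equal, and either $m\ge3$ or $H$ has a nonreal eigenvalue.

Case (b) includes the tuning $\gamma_2=\dots=\gamma_m=0$, in which only the output funnel is tightened. Put $S_0=0$, $S_j=\gamma_1+\dots+\gamma_j$ and $M_0=H$.

**Lemma 3.** In cases (a) and (b), there are positive diagonal $M_1,\dots,M_m$ and a constant $C$ with the following property. For every small $\varepsilon>0$, there is $\sigma>0$ such that
$$P(s)=\sum_{j=0}^m\varepsilon^{S_j}M_js^j$$
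is singular at some $s_*$ with $\operatorname{Re}s_*>\sigma$, and
$$\varepsilon^{S_j}|s|^j\,\|P(s)^{-1}\|\le C\qquad(\operatorname{Re}s=\sigma,\ \ 0\le j\le m). \tag{14}$$

**Proof.** Consider the lower convex hull of the points $(j,S_j)$. For an edge $E$ with slope $\gamma_E$, let $P_E(\lambda)=\sum M_j\lambda^j$, summed over the points on $E$. After division by a power of $\varepsilon$, the polynomial $P(\varepsilon^{-\gamma_E}\lambda)$ converges to $P_E(\lambda)$ as $\varepsilon\to0$.

We first make one edge polynomial $P_{E_*}$ singular at a point $\lambda_*$ with positive real part.

In case (b) there is one edge, and it contains only its two end points. With $M_1=\dots=M_m=I$, its polynomial is $H+\lambda^mI$. A positive eigenvalue of $H$ gives $\lambda_*$ when $m\ge3$. A nonreal eigenvalue gives it when $m=2$.

In case (a) the edges correspond to the groups of equal exponents. Suppose some edge runs from $j_1$ to $j_2\ge j_1+3$. Take $M_j=\delta I$ for $j_1<j<j_2$, and $M_j=I$ for the other indices $1\le j\le j_2$. The matrix $M_{j_1}+\lambda^{j_2-j_1}I$ is singular at a point of argument $\pi/(j_2-j_1)$, so Hurwitz's theorem gives $\lambda_*$ for small $\delta$. If there is no such edge, then (C2) fails and the first edge runs from $0$ to $2$. Lemma 1 then supplies $M_1$, $M_2$ and $\lambda_*$.

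On each edge steeper than $E_*$, running from $j_1$ to $j_2$, choose the new coefficients successively so that
$$P_E(\lambda)=\lambda^{j_1}(1+\lambda)^{j_2-j_1}M_{j_1}.$$
This matrix is invertible at every nonzero imaginary point.

Pick $\kappa\in(0,\operatorname{Re}\lambda_*)$ such that $P_{E_*}$ is invertible on the line $\operatorname{Re}\lambda=\kappa$, and put $\sigma=\kappa\varepsilon^{-\gamma_{E_*}}$. Hurwitz's theorem gives $s_*$.

Suppose (14) fails along a sequence $\varepsilon\to0$. Pass to a subsequence on which $|s|\varepsilon^{\gamma_E}$ converges in $[0,\infty]$ for each edge, and on which
$$P(s)\big/\max_j\varepsilon^{S_j}|s|^j \tag{15}$$
converges.

If $|s|\varepsilon^{\gamma_E}$ has a finite nonzero limit for some edge $E$, then (15) tends to a nonzero multiple of $P_E(\lambda)$ for some $\lambda\ne0$. Since $\operatorname{Re}s=\sigma$, either $E=E_*$ and $\operatorname{Re}\lambda=\kappa$, or $E$ is steeper and $\operatorname{Re}\lambda=0$. If there is no such edge, the term of one vertex dominates, and (15) tends to a nonzero multiple of some $M_j$. In every case the limit is invertible, which is a contradiction. ∎

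**Theorem 2.** Let Assumption 1 hold, let the barriers be arbitrary, and suppose (a) or (b) holds. There are constant vectors $d_1,\dots,d_m$ and numbers $c,C,\rho_*>0$ such that the system
$$\dot x_j=x_{j+1}+d_j\quad(1\le j\le m),\qquad x_0=0, \tag{16}$$
has the following property under (3). For every $\rho_\infty\in(0,\rho_*]$ and almost every admissible initial state, there are arbitrarily late time intervals of length $C\rho_\infty^{1/m}$ on which some input $u_i$ changes by at least $c$.

The ideal input for (16) is the constant $u^*=-d_m$.

**Proof.** *Step 1: choice of the disturbances.* Take $M_j$ from Lemma 3. Replacing $M_j$ by $\Lambda^{-j}M_j$ only rescales $s$, so it preserves the conclusion of that lemma. Each $\beta_{i,j}'$ is continuous and unbounded, so it takes all sufficiently large values. After this replacement with $\Lambda$ large, we can therefore find $\xi_j^0\in I_j$ such that
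$$M_j=\big(\beta_1'(\xi_1^0)\cdots\beta_j'(\xi_j^0)\big)^{-1},\qquad 1\le j\le m,$$
where $\beta_j'$ is the diagonal Jacobian. Put $d_j=\beta_j(\xi_j^0)-\xi_{j+1}^0$ if $j<m$ and $\gamma_{j+1}=0$. Otherwise put $d_j=\beta_j(\xi_j^0)$.

Write $\varepsilon=\rho_\infty$. Let $Z(t_0)$ be the set of states at time $t_0$ whose solutions satisfy $|u_i-u_i^*|\le2c$ for all $i$ and all $t\ge t_0$. By continuous dependence, this set is measurable. We show that it is a null set for small $c$, small $\varepsilon$ and large $t_0$.

*Step 2: solutions from $Z(t_0)$ have nearly constant gains.* For (16), $x_1^{(j)}=x_{j+1}+d_j$, and $x_1$ is bounded. The Landau–Kolmogorov inequality on a half-line [21] states that
$$\sup|y^{(j)}|\le C_m\,(\sup|y|)^{1-j/m}(\sup|y^{(m)}|)^{j/m}.$$
It gives $x_{j+1}+d_j=O(c^{j/m})$ on $[t_0,\infty)$.

Now use $\beta_j(\xi_j)=z_{j+1}-x_{j+1}$ for $j=m,m-1,\dots,1$. It shows that every $\xi_j$ stays as close to $\xi_j^0$ as we wish, provided $c$ and $\varepsilon$ are small and $t_0$ is large. The choice of $c$ does not depend on $\varepsilon$.

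Take two solutions from $Z(t_0)$, and let $y$ be the difference of their vectors $x_1$. The difference of their full states is $(y,\dot y,\dots,y^{(m-1)})$. By the mean value theorem, the differences of their errors satisfy
$$\Delta z_1=Hy,\qquad \Delta z_{j+1}=y^{(j)}+K_j(t)\Delta z_j,\qquad \Delta z_{m+1}=0 .$$
Here $K_j$ is diagonal and $\rho_jK_j$ is close to $\beta_j'(\xi_j^0)$. Eliminating the $\Delta z_j$ gives
$$Hy+\sum_{j=1}^m(K_1\cdots K_j)^{-1}y^{(j)}=0 .$$
For large $t_0$, the ratio $\rho(t)/\varepsilon$ is close to one. Given any $\delta>0$, we can therefore arrange that
$$\|P(d/dt)\,y\|\le\delta\sum_{j=1}^m\varepsilon^{S_j}\|y^{(j)}\|\qquad(t\ge t_0). \tag{17}$$
Fix $\delta<1/(mC)$, with $C$ from (14).

*Step 3: $Z(t_0)$ is a null set.* Let $y_*(t)=\operatorname{Re}\big(\exp(s_*t)v\big)$ be a nonzero solution of $P(d/dt)y_*=0$. Let $Y_*\ne0$ be its state at $t_0$.

Suppose two points of $Z(t_0)$ differ by $\theta Y_*$ with $\theta\ne0$. Extend $y$ to $t<t_0$ by $\theta y_*$. The extension is $C^{m-1}$ and satisfies (17) almost everywhere on $\mathbb R$.

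The functions $y,\dots,y^{(m)}$ are bounded for $t\ge t_0$, and $\operatorname{Re}s_*>\sigma>0$. Hence the norms $\|y^{(j)}\|_\sigma=\|\exp(-\sigma t)y^{(j)}\|_{L^2(\mathbb R)}$ are finite. Plancherel's theorem, (14) and (17) give
$$\sum_{j=1}^m\varepsilon^{S_j}\|y^{(j)}\|_\sigma\le mC\delta\sum_{j=1}^m\varepsilon^{S_j}\|y^{(j)}\|_\sigma .$$
This forces $\dot y=0$, which is false for $t<t_0$. So each line parallel to $Y_*$ meets $Z(t_0)$ at most once. By Fubini's theorem, $Z(t_0)$ is a null set.

*Step 4: conclusion.* The flow from time $0$ to time $t_0$ is a diffeomorphism onto its image. Taking all large integers $t_0$, we find that almost every solution has arbitrarily late times $t$ at which $|u_i(t)-u_i^*|>2c$ for some $i$.

At late times $x_1=O(\varepsilon)$. Apply the mean value theorem for $m$th differences to $x_{i,1}$ on $[t,t+mh]$. It gives a point of this interval where
$$|u_i-u_i^*|=|x_{i,1}^{(m)}|=O(\varepsilon/h^m).$$
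This is at most $c$ when $h$ is a sufficiently large fixed multiple of $\varepsilon^{1/m}$. ∎

**Corollary 1.** Let Assumption 1 hold and let $1=\gamma_1\le\dots\le\gamma_m$. For any barriers, the protocol (3) is chatter-free if and only if (C1) and (C2) hold.

**Proof.** Sufficiency is Theorem 1. For necessity, take a sequence $\rho_\infty\to0$ and an initial state outside the countably many null sets of Theorem 2. Along this sequence, $\sup_t\|\dot u\|\ge(c/C)\rho_\infty^{-1/m}$. ∎

### D. First-order agents and design summary

For first-order agents in a constant funnel, there is also an explicit bound that needs less regularity.

**Proposition 1.** Let $m=1$, let $\rho$ be constant, and let $\dot x_1=u+d(t)$. Suppose $d$ and $\dot x_0$ are locally absolutely continuous. For any barriers, every solution on $[0,T]$ satisfies, entrywise,
$$\mathrm{Var}_T(u)\le\mathrm{Var}_T(\dot x_0)\,\mathbf 1+H^{-1}\big(|\dot e(0)|+\mathrm{Var}_T(Hd)\big).$$

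**Proof.** We have $\dot u=-R(t)\dot e$ with $R(t)$ positive diagonal, and $\ddot e=-HR\dot e+H\dot d-\ddot x_0H\mathbf 1$. The sign pattern of $H$, together with $H\mathbf 1\ge0$ and $R|\dot e|=|\dot u|$, gives almost everywhere
$$\frac{d}{dt}|\dot e|\le-H|\dot u|+|H\dot d|+|\ddot x_0|\,H\mathbf 1 .$$
Integrate and multiply by $H^{-1}\ge0$. ∎

The leader's variation enters this bound with coefficient one on every rooted graph.

For agents of any order, Theorem 1 gives the following procedure, which requires no knowledge of the graph.

1. Select the rate $\ell$ and the accuracy $\rho_\infty$.
2. Select any $\nu>0$ and put $\gamma_j=1+\nu\lfloor j/2\rfloor$.
3. For $j=1,\dots,m$ in turn, select a barrier whose interval contains $z_{i,j}(0)$.
4. Apply (3).

## V. Examples

Both examples use the plant (16) and the barriers $\beta(\xi)=\operatorname{artanh}\xi$, unless stated otherwise. The disturbances are $d_1=d\,\mathbf 1$ and $d_j=0$ for $j\ge2$. For constant $\rho$, the equilibrium has $\xi_1=\tanh(d)\mathbf 1$ and $\xi_j=0$ for $j\ge2$. The first barrier has slope $\cosh^2d$ there.

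**Example 1 (interaction).** Three double integrators form a directed triangle with unit weights, and each has pinning gain $1/2$. The eigenvalues of $H$ are $\mu=1/2$ and $\mu=2\pm\mathrm i\sqrt3/2$. The modes of the linearization satisfy
$$s^2+\rho^{-\gamma_2}s+\mu\,\rho^{-1-\gamma_2}\cosh^2d=0 .$$
They are all asymptotically stable exactly when
$$\cosh^2d<\tfrac83\,\rho^{1-\gamma_2}.$$

- For $\gamma_2=0$, stability is lost once $\rho<3/8$, even without a disturbance.
- For $\gamma_2=1$, it is lost at every accuracy when $|d|\ge1.08$.
- For $\gamma_2>1$, narrowing the funnel restores stability for every $d$.

If the three links are made undirected, Theorem 1 shows that $\gamma_2=1$ is chatter-free.

**Example 2 (three loops).** Take one triple integrator with $H=1$, and multiply the third barrier by a gain $k$. The Routh test shows that the linearization is asymptotically stable exactly when
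$$\rho_3\cosh^2d<k\rho_1 .$$
The middle width does not appear, in agreement with (C1). If the three widths are equal, then for any $k$ a large enough constant disturbance destabilizes the equilibrium at every accuracy.

## VI. Conclusion

For the memoryless protocol with nested power-law funnels, chattering is decided by the exponents and by a cycle condition on the graph. When (C1) and (C2) hold, the input differs from the ideal inverse-model input by $O(\rho(t))$ in every derivative. When either fails, constant disturbances can cause persistent oscillations whose speed is unbounded as the accuracy increases.

The exact criterion covers nondecreasing exponents. Among the other tunings, only case (b) is decided here. The analysis also assumes continuous, noise-free measurements and no unmodeled actuator dynamics. Narrower inner funnels increase the sensitivity to noise, and quantifying that trade-off is left for future work.

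## References

[1] H. A. Hashim, S. El-Ferik and F. L. Lewis, "Adaptive synchronisation of unknown nonlinear networked systems with prescribed performance," *Int. J. Systems Science*, vol. 48, pp. 885–898, 2017. arXiv:1802.08113.

[2] A. Das and F. L. Lewis, "Distributed adaptive control for synchronization of unknown nonlinear networked systems," *Automatica*, vol. 46, 2010.

[3] H. Zhang and F. L. Lewis, "Adaptive cooperative tracking control of higher-order nonlinear systems with unknown dynamics," *Automatica*, vol. 48, 2012.

[4] A. Ilchmann, E. P. Ryan and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, 2002.

[5] C. P. Bechlioulis and G. A. Rovithakis, "Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[6] C. P. Bechlioulis and G. A. Rovithakis, "A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems," *Automatica*, vol. 50, 2014.

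[7] C. P. Bechlioulis and G. A. Rovithakis, "Decentralized robust synchronization of unknown high order nonlinear multi-agent systems with prescribed transient and steady state performance," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[8] I. Katsoukis and G. A. Rovithakis, "A low complexity robust output synchronization protocol with prescribed performance for high-order heterogeneous uncertain MIMO nonlinear multiagent systems," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[9] J. G. Lee, S. Trenn and H. Shim, "Synchronization with prescribed transient behavior: heterogeneous multi-agent systems under funnel coupling," *Automatica*, vol. 141, 2022.

[10] J. G. Lee and S. Trenn, "Asymptotic tracking via funnel control," *Proc. IEEE Conf. Decision and Control*, 2019.

[11] T. Berger, A. Ilchmann and E. P. Ryan, "Funnel control of nonlinear systems," *Math. Control Signals Systems*, vol. 33, 2021.

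[12] C. Peng and J. Huang, "Cooperative output regulation for a class of uncertain nonlinear multi-agent systems with prescribed performance," arXiv:2612.20939, 2026.

[13] S. Drücker, L. Lanza, T. Berger, T. Reis and R. Seifried, "Experimental validation for the combination of funnel control with a feedforward control strategy," arXiv:2312.04380, 2023.

[14] P. Kokotović, H. K. Khalil and J. O'Reilly, *Singular Perturbation Methods in Control*. Academic Press, 1986.

[15] N. Hovakimyan, E. Lavretsky and A. Sasane, "Dynamic inversion for nonaffine-in-control systems via time-scale separation. Part I," *J. Dynamical and Control Systems*, vol. 13, 2007.

[16] A. V. Lipatov and N. I. Sokolov, "Some sufficient conditions for stability and instability of continuous linear stationary systems," *Automation and Remote Control*, vol. 39, 1979.

[17] W. Yu, G. Chen and M. Cao, "Some necessary and sufficient conditions for second-order consensus in multi-agent dynamical systems," *Automatica*, vol. 46, 2010.

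[18] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[19] F. P. Kelly, *Reversibility and Stochastic Networks*. Wiley, 1979.

[20] A. Bernard and A. El Kharroubi, "Régulations déterministes et stochastiques dans le premier orthant de $\mathbb R^n$," *Stochastics and Stochastics Reports*, vol. 34, 1991.

[21] M. K. Kwong and A. Zettl, *Norm Inequalities for Derivatives and Differences*, Lecture Notes in Mathematics 1536. Springer, 1992.
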